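\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\hw}{\hat{w}}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\spn}{span}

\title{Higher-Order Singular-Value Derivatives as a Neumann Series:\\
A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luo, O'Riordan and McDermott state a formula for the $n$-th derivative of a
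simple singular value, as an alternating sum of products of perturbations and a
reduced resolvent. Their formula holds for $n\le2$, but it is false for $n=3$,
even for a $1\times2$ matrix. We show that it becomes true at every order when
the reduced resolvent is replaced by an explicit block Toeplitz operator. The
proof is a few lines of linear algebra on a space of sequences. It gives the
existence, uniqueness and analyticity of the perturbed eigenvalue together with
all its coefficients, without contour integrals, implicit functions, series
inversion or induction on the order. Bloch's classical expansion, Kato's sharp
convergence radius and the singular-value Hessian follow directly.
\end{abstract}

\section{Introduction}

When a matrix is subject to noise, the response of its norm, its conditioning
and its other spectral functionals is governed by derivatives of singular
values. It\^o's formula, for example, needs the second derivative, and error
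estimates need higher ones. With such uses in mind, \citet{luo2025} state a
formula of every order. Let $\lambda^{(0)}$ be a simple eigenvalue of a
self-adjoint operator $\T^{(0)}$, with unit eigenvector $w$ and reduced
resolvent $S$. Their Theorem~3.3 (we use the arXiv numbering) asserts that the
nearby eigenvalue of $\T(x)=\sum_{j\ge0}x^j\T^{(j)}$ has $n$-th Taylor
coefficient
\begin{equation}\label{eq:printed}
\sum_{p=1}^n(-1)^{p-1}
\sum_{\substack{i_1+\cdots+i_p=n\\ i_j\ge1}}
\bigl\langle w,\T^{(i_1)}S\,\T^{(i_2)}\cdots S\,\T^{(i_p)}w\bigr\rangle .
\end{equation}
Their Theorem~4.2 transfers this assertion to singular values.

\textbf{Both theorems are false as stated.} The singular value of the
$1\times2$ matrix $[\,1+x\;\;\;x\,]$ has third coefficient $-1/2$, whereas
\eqref{eq:printed} gives $0$ (Section~\ref{sec:examples}). We therefore prove a
corrected statement. It needs no additional hypothesis, holds at every order,
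and keeps the sums and signs of \eqref{eq:printed}. With $P$ the eigenprojector
onto $w$, the correction is the substitution
\begin{equation}\label{eq:matrix}
S\ \longrightarrow\ G=
\begin{bmatrix}
S&S^2&S^3&\cdots\\
-P&S&S^2&\cdots\\
0&-P&S&\cdots\\
\vdots&\ddots&\ddots&\ddots
\end{bmatrix},
\qquad
w\ \longrightarrow\ \hw=\begin{bmatrix}w\\0\\0\\\vdots\end{bmatrix}.
\end{equation}

\subsection{Perturbation Theory}\label{sec:history}

Correct expansions of every order have long been known.
\textbf{The resolvent method} \citep[Ch.~II, \S\S2--3]{kato1995} constructs the
perturbed Riesz projector, shows that its rank is constant, and extracts the
coefficients from traces of contour integrals. For self-adjoint operators it
gives convergence for perturbations smaller than half the spectral gap.
\textbf{The implicit-function method} of \citet{rosenbloom1955} proves existence
and analyticity very briefly, after which derivatives are computed one order at
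a time \citep{kloeckner2017}.
\textbf{Algebraic methods} solve a nonlinear equation in power series.
\citet{bloch1958} obtained a sum over lattice paths, reviewed by
\citet[\S II\,B]{pommerening2021}, and \citet{brouder2010} give a short
derivation by binary trees from a Riccati equation. Convergence then needs a
separate argument. One can also reduce to a scalar equation by a Schur
complement and apply Lagrange inversion, which leads to formulas of the type
given by \citet{silverstone1970}. Perturbations that are themselves power
series are treated by \citet{herbert1997}. For simple non-zero singular values,
analyticity and second-order expansions appear in \citet{sun1988}.

\subsection{Schematic Overview}

The eigenvalue equation $Tz=\mu z$ is nonlinear because the unknowns $\mu$ and
$z$ multiply each other. For the sequence $y=(z,\mu z,\mu^2z,\dots)$ it reads
$Ty=Ly$, where $L$ is the left shift. This equation is linear, and $\mu$ no
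longer occurs in it. We solve it as shown in Figure~\ref{fig:scheme}.

\begin{figure}[ht]
\centering
\fbox{\parbox[c][1.5cm][c]{2.7cm}{\centering\small
Replace the eigenvalue by the shift}}
$\to$
\fbox{\parbox[c][1.5cm][c]{2.7cm}{\centering\small
Solve by a Neumann series}}
$\to$
\fbox{\parbox[c][1.5cm][c]{2.7cm}{\centering\small
The solutions form a line}}
$\to$
\fbox{\parbox[c][1.5cm][c]{2.7cm}{\centering\small
The shift acts on it by the eigenvalue}}
\caption{\textbf{Scheme of the Proof of Theorem~\ref{thm:eigen}.}}
\label{fig:scheme}
\end{figure}

To reach singular values we use the same classical embedding as
\citet{luo2025}. Let $A\in\RR^{M\times N}$ have rank $r$, singular values
$\sigma_1\ge\dots\ge\sigma_r>0$, and full orthonormal bases $(u_i)_{i\le M}$ and
$(v_i)_{i\le N}$ of singular vectors. Put $\sigma_i=0$ for $i>r$.

\begin{lemma}[Jordan--Wielandt Embedding]\label{lem:jw}
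Define
\[
J(A)=\begin{bmatrix}0&A\\A^\top&0\end{bmatrix},
\qquad
w_i^\pm=\frac1{\sqrt2}\begin{bmatrix}u_i\\\pm v_i\end{bmatrix}
\quad(i\le r).
\]
Then $J(A)w_i^\pm=\pm\sigma_iw_i^\pm$. Together with the null vectors $(u_i,0)$
and $(0,v_i)$, $i>r$, these vectors form an orthonormal eigenbasis. In
particular, $\|J(A)\|=\|A\|$ in the spectral norm.
\end{lemma}

\begin{proof}
Use $Av_i=\sigma_iu_i$ and $A^\top u_i=\sigma_iv_i$ for $i\le r$; for $i>r$ the
left sides vanish. The listed vectors are orthonormal, and there are $M+N$ of
them.
\end{proof}

\begin{remark}[Origin of the Ideas]
The operator $G$ is, up to sign, the Green operator of the Lyapunov--Perron
method, which constructs decaying orbits by summing stable components forward
and unstable components backward \citep[see][]{coppel1978}. Describing the
kernel of a Toeplitz operator by geometric sequences is standard in
Wiener--Hopf theory \citep{gohberg1974}. Corner entries of powers of
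Toeplitz--Hessenberg operators also encode series inversion in the theory of
Voiculescu's $R$-transform \citep{haagerup1997}. We use no theorem from these
subjects. We are not aware of an earlier derivation of the eigenvalue series by
the argument below.
\end{remark}

\subsection{Contributions}

\begin{enumerate}
\item \textbf{Correction.} We disprove \eqref{eq:printed} and repair it, for
eigenvalues on any Banach space (Theorem~\ref{thm:eigen}) and for singular
values of real matrices of any shape and rank (Theorem~\ref{thm:singular}).
\item \textbf{Short Proof.} One factorization, Equation~\eqref{eq:factor}, gives
the eigenvalue, its uniqueness, its coefficients and the convergence of its
series. When multiplied out, the coefficients are Bloch's
(Corollary~\ref{cor:bloch}). Our contribution is their operator form and its
proof.
\end{enumerate}

\section{Fr\'echet Derivatives and Conventions}

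Matrices and operators carry the operator norm. We use one perturbation result,
Weyl's inequality \citep[\S7.3]{horn2012}:
\begin{equation}\label{eq:weyl}
|\sigma_k(A+E)-\sigma_k(A)|\le\|E\|
\qquad\bigl(A,E\in\RR^{M\times N},\ k\le\min(M,N)\bigr).
\end{equation}
It serves only to identify the index of the perturbed singular value.

\subsection{Differentiability Condition}

\begin{assumption}[One Simple Singular Value]\label{ass:simple}
The index $k\le r$ is fixed, and $\sigma_i\ne\sigma_k$ for all $i\ne k$.
\end{assumption}

This is weaker than the hypothesis of \citet{luo2025}, who require every
non-zero singular value to be simple.

\subsection{Multilinear Forms and Matrix Layout}

Suppose that $f(A+E)=f(A)+\sum_{p\ge1}C_p[E,\dots,E]$ for small $E$, where $C_p$
is a $p$-linear form of norm at most $Kc^p$. For $p\ge n$, the $n$-th derivative
of the $p$-th term has norm at most $Kp^nc^p\|E\|^{p-n}$. Hence the series can be
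differentiated termwise near $E=0$, and
\begin{equation}\label{eq:polar}
D^nf(A)[H_1,\dots,H_n]=\sum_{\pi}C_n[H_{\pi(1)},\dots,H_{\pi(n)}],
\end{equation}
where $\pi$ runs over the permutations of $\{1,\dots,n\}$. Vectorization stacks
columns, so that $u^\top Hv=(v\otimes u)^\top\vect(H)$. The Hessian
$\nabla^2f$ is the symmetric matrix with
$D^2f(A)[H,H]=\vect(H)^\top\nabla^2f\,\vect(H)$.

\section{Corrected Eigenvalue Expansion}\label{sec:eigen}

Let $\T^{(0)}$ be a bounded operator on a real or complex Banach space $X$, and
let $\lambda^{(0)}$ be a simple isolated eigenvalue. With
$B=\T^{(0)}-\lambda^{(0)}I$, this means that $X=\spn(w)\oplus Y$, where $w\ne0$,
$Bw=0$, and $B$ restricts to an invertible operator on the closed subspace $Y$.
Let $w^*$ be the functional with kernel $Y$ and $w^*w=1$, and put $P=ww^*$. The
reduced resolvent $S$ equals $B^{-1}$ on $Y$ and vanishes on $w$. For a
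self-adjoint operator on a Hilbert space we take $\|w\|=1$, and then $Y=w^\perp$
and $w^*=\langle w,\cdot\,\rangle$.

\begin{definition}[Lifted Reduced Resolvent]\label{def:G}
Fix $\rho>0$ with $\rho\|S\|<1$. Let $\X$ be the Banach space of sequences
$y=(y_0,y_1,\dots)$ in $X$ with
$\|y\|^2=\sum_j\rho^{-2j}\|y_j\|^2<\infty$. The shifts
\[
Ly=(y_1,y_2,\dots),\qquad Ry=(0,y_0,y_1,\dots)
\]
have norms $\rho$ and $1/\rho$. Operators on $X$ act on $\X$ entry by entry,
with the same norm, and commute with both shifts. Put $\hw=(w,0,0,\dots)$,
$\hw^*y=w^*y_0$, and
\[
G=(I-SL)^{-1}S-PR=\sum_{j\ge0}S^{j+1}L^j-PR .
\]
The series converges because $\|SL\|<1$. The block matrix of $G$ is
\eqref{eq:matrix}.
\end{definition}

\begin{lemma}[Right Inverse]\label{lem:inverse}
We have $(B-L)G=I$, $\ \ker(B-L)=\spn(\hw)$, and $\hw^*G=0$.
\end{lemma}

\begin{proof}
Split $\X$ into the sequences in $\spn(w)$ and the sequences in $Y$. Both parts
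are invariant under $B-L$ and $G$. On the first, $B-L=-L$ and $G=-R$; here
$LR=I$, the kernel of $L$ is $\spn(\hw)$, and $\hw^*R=0$. On the second,
$B-L=B(I-SL)$ is invertible with inverse $G$, and $\hw^*$ vanishes.
\end{proof}

\begin{theorem}[Closed-Form Expansion of a Simple Isolated Eigenvalue]
\label{thm:eigen}
\leavevmode

\smallskip\noindent\textbf{Perturbed Eigenvalue.}
If $V$ is a bounded operator on $X$ with $\|G\|\,\|V\|<1$, then $\T^{(0)}+V$ has
exactly one eigenvalue $\lambda$ with $|\lambda-\lambda^{(0)}|<\rho$, and
\begin{equation}\label{eq:closed}
\lambda-\lambda^{(0)}=\hw^*V(I+GV)^{-1}\hw
=\sum_{p\ge1}(-1)^{p-1}\,\hw^*V(GV)^{p-1}\hw .
\end{equation}

\noindent\textbf{Perturbation Series.}
Let $\T(x)=\sum_{j\ge0}x^j\T^{(j)}$ converge in norm near $x=0$. For small $x$,
this eigenvalue of $\T(x)$ is a convergent power series
$\lambda(x)=\sum_{n\ge0}x^n\lambda^{(n)}$, and for $n\ge1$,
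\begin{equation}\label{eq:coeff}
\lambda^{(n)}=\sum_{p=1}^n(-1)^{p-1}
\sum_{\substack{i_1+\cdots+i_p=n\\ i_j\ge1}}
\hw^*\,\T^{(i_1)}G\,\T^{(i_2)}\cdots G\,\T^{(i_p)}\,\hw .
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Factorization.} By Lemma~\ref{lem:inverse},
\begin{equation}\label{eq:factor}
B+V-L=(B-L)(I+GV).
\end{equation}
Since $\|GV\|<1$, the kernel of $B+V-L$ is the line spanned by
$y=(I+GV)^{-1}\hw$.

\smallskip\noindent\textbf{Existence and Uniqueness.}
The shift $L$ commutes with $B+V-L$, so it preserves this line: $Ly=\mu y$ for a
scalar $\mu$. Thus $y_j=\mu^jy_0$, which forces $y_0\ne0$ and $|\mu|<\rho$, and
$(B+V)y_0=y_1=\mu y_0$. Conversely, if $(B+V)z=\nu z$ with $z\ne0$ and
$|\nu|<\rho$, then $(\nu^jz)_{j\ge0}$ lies on the same line, so $\nu=\mu$.

\smallskip\noindent\textbf{Coefficients.}
From $y=\hw-GVy$ and $\hw^*G=0$ we get $w^*y_0=1$. Since $w^*B=0$,
\[
\mu=w^*(B+V)y_0=\hw^*Vy,
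\]
which is \eqref{eq:closed}. Now insert $V=\sum_{j\ge1}x^j\T^{(j)}$. For small $x$
we have $\|G\|\sum_{j\ge1}|x|^j\|\T^{(j)}\|<1$, so the resulting multiple series
converges absolutely. Collecting the terms in $x^n$ gives \eqref{eq:coeff}.
\end{proof}

\begin{remark}[Comparison with Earlier Proofs]
The only analytic tool above is the geometric series. The other routes in
Section~\ref{sec:history} either construct and integrate a perturbed resolvent,
or meet a nonlinear equation. In the second case one must both produce an
analytic solution (by the implicit function theorem, a fixed-point argument or
majorants) and find its general term (by Lagrange inversion or a recursion over
paths or trees). Here the expression $(I+GV)^{-1}\hw$ does both.
\end{remark}

Although $G$ is infinite, each coefficient is a finite sum, independent of
$\rho$.

\begin{corollary}[Finite Form]\label{cor:bloch}
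Put $S_0=-P$ and $S_\ell=S^\ell$ for $\ell\ge1$. For $p\ge2$ and bounded
operators $V_1,\dots,V_p$ on $X$,
\begin{equation}\label{eq:bloch}
\hw^*V_1GV_2\cdots GV_p\hw
=\sum w^*V_1S_{\ell_1}V_2\cdots S_{\ell_{p-1}}V_pw .
\end{equation}
The sum is over integers $\ell_1,\dots,\ell_{p-1}\ge0$ with
$\ell_1+\dots+\ell_a\ge a$ for all $a$, and with equality for $a=p-1$. Only the
leading $(p-1)\times(p-1)$ blocks of $G$ are used.
\end{corollary}

\begin{proof}
The $(i,j)$ block of $G$ is $S_{j-i+1}$ if $j\ge i-1$, and zero otherwise.
Multiply the block matrices, with indices $j_0,\dots,j_{p-1}\ge0$ and
$j_0=j_{p-1}=0$. Setting $\ell_a=j_a-j_{a-1}+1$ gives
$j_a=\ell_1+\dots+\ell_a-a$, hence \eqref{eq:bloch}. The index drops by at most
one at each step, so $j_a\le p-1-a\le p-2$ for $a\ge1$.
\end{proof}

\begin{remark}[The Missing Terms]\label{rem:missing}
For $\T(x)=\T^{(0)}+xV$, Equations~\eqref{eq:coeff} and \eqref{eq:bloch} give the
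formula of \citet{bloch1958}. Formula~\eqref{eq:printed} keeps only the term
$\ell_1=\dots=\ell_{p-1}=1$. There is no other term when $p\le2$, so
\eqref{eq:printed} is valid for $n\le2$. The residue computation of
\citet{luo2025} replaces each inner resolvent by the constant term $S$ of its
Laurent series. This overlooks, for instance, the pole $-P/(z-\lambda^{(0)})$ of
one factor multiplied by the term $(z-\lambda^{(0)})S^2$ of another.
\end{remark}

\section{Higher-Order Spectral Variations}

Under Assumption~\ref{ass:simple}, we apply Section~\ref{sec:eigen} to
$X=\RR^{M+N}$, $\T^{(0)}=J(A)$, $\lambda^{(0)}=\sigma_k$ and $w=w_k^+$. Let
$\Pi_0$ be the orthogonal projector onto $\ker J(A)$. By Lemma~\ref{lem:jw},
\begin{equation}\label{eq:S}
S=\sum_{i\le r,\ i\ne k}\frac{w_i^+(w_i^+)^\top}{\sigma_i-\sigma_k}
-\sum_{i\le r}\frac{w_i^-(w_i^-)^\top}{\sigma_i+\sigma_k}
-\frac{\Pi_0}{\sigma_k}.
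\end{equation}
Thus $\|S\|=1/d$, where $d>0$ is the distance from $\sigma_k$ to the other
eigenvalues of $J(A)$. Take $\rho=d/2$, and define
\[
C_p[H_1,\dots,H_p]
=(-1)^{p-1}\bigl\langle\hw,\,J(H_1)\,G\,J(H_2)\cdots G\,J(H_p)\,\hw\bigr\rangle .
\]

\begin{theorem}[Singular-Value Derivatives of Every Order]\label{thm:singular}
Let $A\in\RR^{M\times N}$ satisfy Assumption~\ref{ass:simple}.

\smallskip\noindent\textbf{Convergent Expansion.}
The form $C_p$ has norm at most $(2/d)^{p-1}$, and for real $E$ with
$\|E\|<d/2$,
\begin{equation}\label{eq:svseries}
\sigma_k(A+E)=\sigma_k+\sum_{p\ge1}C_p[E,\dots,E].
\end{equation}

\noindent\textbf{Perturbation Series.}
If $A(x)=A+\sum_{j\ge1}x^jA^{(j)}$ is a real matrix series converging near $0$,
then $\sigma_k(A(x))=\sigma_k+\sum_{n\ge1}x^n\sigma_k^{(n)}$ for small real $x$,
where
\begin{equation}\label{eq:svcoeff}
\sigma_k^{(n)}=\sum_{p=1}^n\ \sum_{\substack{i_1+\cdots+i_p=n\\ i_j\ge1}}
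C_p[A^{(i_1)},\dots,A^{(i_p)}].
\end{equation}

\noindent\textbf{Fr\'echet Derivatives.}
The function $\sigma_k$ is real analytic near $A$, and for $n\ge1$,
\begin{equation}\label{eq:svfrechet}
D^n\sigma_k(A)[H_1,\dots,H_n]=\sum_\pi C_n[H_{\pi(1)},\dots,H_{\pi(n)}].
\end{equation}
In particular, $D^n\sigma_k(A)[H,\dots,H]=n!\,\sigma_k^{(n)}$ when $A(x)=A+xH$.
\end{theorem}

\begin{proof}
The two parts of $\X$ in the proof of Lemma~\ref{lem:inverse} are now
orthogonal, so
\[
\|G\|\le\max\Bigl\{\frac1\rho,\ \frac{\|S\|}{1-\rho\|S\|}\Bigr\}=\frac2d .
\]
This bounds $C_p$, and Theorem~\ref{thm:eigen} applies to $V=J(E)$ when
$\|E\|<d/2$. By Lemma~\ref{lem:jw} and \eqref{eq:weyl}, $\sigma_k(A+E)$ is an
eigenvalue of $J(A)+V$ at distance less than $\rho$ from $\sigma_k$. It is
therefore the eigenvalue $\lambda$ of that theorem. Now \eqref{eq:svseries} is
\eqref{eq:closed}, \eqref{eq:svcoeff} is \eqref{eq:coeff}, and
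\eqref{eq:svfrechet} follows from \eqref{eq:polar}.
\end{proof}

\begin{remark}[The Eigenvalue $-\sigma_k$]\label{rem:negative}
The second sum in \eqref{eq:S} includes $i=k$. This term is omitted from the
spectral expansion in \citet[Theorem~4.2]{luo2025}. The omission has no effect
for $n\le3$, because $\langle w_k^-,J(H)w_k^+\rangle=0$ for every real $H$.
Section~\ref{sec:examples} shows that the term is needed for $n=4$.
\end{remark}

\section{Special Cases ($n=1,2$): Jacobian and Hessian}

The Jacobian and Hessian stated in \citet[Lemmas~5.1 and~6.1]{luo2025} are
correct, and we recover both.

\begin{lemma}[Singular-Value Jacobian and Hessian]
Under Assumption~\ref{ass:simple}, $D\sigma_k(A)[H]=u_k^\top Hv_k$. With
$\alpha_i=v_k\otimes u_i$ and $\beta_i=v_i\otimes u_k$,
\[
\nabla^2\sigma_k=
\sum_{\substack{i\le M\\ i\ne k}}
\frac{\sigma_k\,\alpha_i\alpha_i^\top}{\sigma_k^2-\sigma_i^2}
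+\sum_{\substack{i\le N\\ i\ne k}}
\frac{\sigma_k\,\beta_i\beta_i^\top}{\sigma_k^2-\sigma_i^2}
+\sum_{\substack{i\le r\\ i\ne k}}
\frac{\sigma_i\,(\alpha_i\beta_i^\top+\beta_i\alpha_i^\top)}
{\sigma_k^2-\sigma_i^2}.
\]
\end{lemma}

\begin{proof}
Put $V=J(H)$, $a_i=u_i^\top Hv_k$ and $b_i=u_k^\top Hv_i$. The vector
$Vw=(Hv_k,H^\top u_k)/\sqrt2$ has coordinate $(a_i\pm b_i)/2$ along $w_i^\pm$,
and coordinates $a_i/\sqrt2$ and $b_i/\sqrt2$ along the null vectors. Since
$a_k=b_k$, Theorem~\ref{thm:singular} gives
$D\sigma_k(A)[H]=\langle w,Vw\rangle=a_k$. It also gives
$D^2\sigma_k(A)[H,H]=-2\langle Vw,SVw\rangle$, which by \eqref{eq:S} equals
\[
\sum_{\substack{i\le r\\ i\ne k}}
\left[\frac{(a_i+b_i)^2}{2(\sigma_k-\sigma_i)}
+\frac{(a_i-b_i)^2}{2(\sigma_k+\sigma_i)}\right]
+\sum_{r<i\le M}\frac{a_i^2}{\sigma_k}
+\sum_{r<i\le N}\frac{b_i^2}{\sigma_k}.
\]
The bracket is
$\bigl(\sigma_k(a_i^2+b_i^2)+2\sigma_ia_ib_i\bigr)/(\sigma_k^2-\sigma_i^2)$.
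Substitute $a_i=\alpha_i^\top\vect(H)$ and $b_i=\beta_i^\top\vect(H)$.
\end{proof}

\section{Special Case ($n=3$): The First Missing Term}

\begin{lemma}[Third Singular-Value Derivative]
Under Assumption~\ref{ass:simple}, and with $V=J(H)$,
\begin{equation}\label{eq:third}
\tfrac16D^3\sigma_k(A)[H,H,H]
=\langle SVw,VSVw\rangle-\langle w,Vw\rangle\,\|SVw\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
For $p=3$, the sum \eqref{eq:bloch} has the two terms $(\ell_1,\ell_2)=(1,1)$ and
$(2,0)$. Now use the symmetry of $S$ and $V$.
\end{proof}

This agrees with the known third derivative of an eigenvalue
\citep[Proposition~4.7]{kloeckner2017}. Formula~\eqref{eq:printed} contains only
the first term of \eqref{eq:third}.

\section{Exact Examples}\label{sec:examples}

The first two examples use $A=[\,1\;\;0\,]$, which satisfies the hypotheses of
\citet{luo2025}. In the standard basis of $\RR^3$ we have
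$w=(e_1+e_2)/\sqrt2$ and $w_1^-=(e_1-e_2)/\sqrt2$, with
\[
Sw=0,\qquad Sw_1^-=-\tfrac12w_1^-,\qquad Se_3=-e_3 .
\]

\noindent\textbf{Counterexample at Third Order.}
Let $H=[\,1\;\;1\,]$ and $V=J(H)$. The singular value of $A+xH$, which is also
the positive eigenvalue of $J(A)+xV$, is
\[
\sqrt{1+2x+2x^2}=1+x+\tfrac12x^2-\tfrac12x^3+O(x^4).
\]
Here $Vw=w+e_3/\sqrt2$, so $SVw=-e_3/\sqrt2$, with or without the term discussed
in Remark~\ref{rem:negative}. For $n=3$, formula~\eqref{eq:printed} gives
$\frac12\langle e_3,Ve_3\rangle=0$. This disproves Theorems~3.3 and~4.2 of
\citet{luo2025}. Equation~\eqref{eq:third} gives the true value
$0-1\cdot\frac12=-\frac12$.

\bigskip
\noindent\textbf{Check at Fourth Order.}
Let $H=[\,0\;\;1\,]$ and $V=J(H)$. The singular value of $A+xH$ is
$\sqrt{1+x^2}=1+\frac12x^2-\frac18x^4+O(x^6)$. Now $Vw=e_3/\sqrt2$ and
$VSVw=-(w+w_1^-)/2$. Since $PVw=0$, only the terms $(1,1,1)$ and $(2,0,1)$ of
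\eqref{eq:bloch} survive, and
\[
\sigma_1^{(4)}
=-\langle VSVw,SVSVw\rangle+\|SVw\|^2\langle Vw,SVw\rangle
=\tfrac18-\tfrac14=-\tfrac18 .
\]
The summand $\frac18$ comes entirely from the eigenvalue $-\sigma_1$.

\bigskip
\noindent\textbf{Sharpness of the Radius.}
Let $A=\operatorname{diag}(3,1)$, $k=1$ and $E=\operatorname{diag}(-x,x)$, so that
$d=2$. For $0\le x\le2$ we have $\sigma_1(A+E)=\max(3-x,1+x)$. This leaves its
Taylor series $3-x$ as soon as $\|E\|>1$. Hence the constant $1/2$ in the
condition $\|E\|<d/2$ cannot be increased.

\section{Conclusion}

The formula of \citet{luo2025} is valid through second order and fails at third
order. It holds at every order once the reduced resolvent $S$ is replaced by the
operator $G$, whose corner block is $S$. On sequences the eigenvalue problem is
linear, so its whole perturbation series is a Neumann series. For a simple
non-zero singular value, this gives every mixed Fr\'echet derivative in finite
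closed form, and a Taylor expansion valid for all perturbations smaller than
half the spectral gap.

\begin{thebibliography}{99}

\bibitem[Bloch(1958)]{bloch1958}
Bloch, C., 1958. Sur la th\'eorie des perturbations des \'etats li\'es.
Nuclear Physics 6, 329--347.

\bibitem[Brouder et~al.(2010)]{brouder2010}
Brouder, C., Duchamp, G.H.E., Patras, F., T\'oth, G.Z., 2010. The
Rayleigh--Schr\"odinger perturbation series of quasi-degenerate systems.
arXiv:1011.1751.

\bibitem[Coppel(1978)]{coppel1978}
Coppel, W.A., 1978. Dichotomies in Stability Theory. Lecture Notes in
Mathematics 629, Springer.

\bibitem[Gohberg and Feldman(1974)]{gohberg1974}
Gohberg, I.C., Feldman, I.A., 1974. Convolution Equations and Projection
Methods for Their Solution. American Mathematical Society.

\bibitem[Haagerup(1997)]{haagerup1997}
Haagerup, U., 1997. On Voiculescu's $R$- and $S$-transforms for free
non-commuting random variables. Fields Institute Communications 12, 127--148.

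\bibitem[Herbert(1997)]{herbert1997}
Herbert, J.M., 1997. A general formula for Rayleigh--Schr\"odinger perturbation
energy utilizing a power series expansion of the quantum mechanical
Hamiltonian. Report ANL/MCS-TM-222, Argonne National Laboratory.

\bibitem[Horn and Johnson(2012)]{horn2012}
Horn, R.A., Johnson, C.R., 2012. Matrix Analysis, 2nd ed. Cambridge University
Press.

\bibitem[Kato(1995)]{kato1995}
Kato, T., 1995. Perturbation Theory for Linear Operators. Springer.

\bibitem[Kloeckner(2017)]{kloeckner2017}
Kloeckner, B.R., 2017. Effective perturbation theory for linear operators.
arXiv:1703.09425.

\bibitem[Luo et~al.(2025)]{luo2025}
Luo, R., O'Riordan, C., McDermott, J., 2025. Higher-order singular-value
derivatives of real rectangular matrices. arXiv:2506.03764. Journal version:
doi:10.1016/j.jmaa.2025.130236.

\bibitem[Pommerening and DiVincenzo(2021)]{pommerening2021}
Pommerening, J.C., DiVincenzo, D.P., 2021. Explicit diagrammatic solution of
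normalised, nondegenerate Rayleigh--Schr\"odinger perturbation theory.
arXiv:2105.05009.

\bibitem[Rosenbloom(1955)]{rosenbloom1955}
Rosenbloom, P., 1955. Perturbation of linear operators in Banach spaces.
Archiv der Mathematik 6, 89--101.

\bibitem[Silverstone and Holloway(1970)]{silverstone1970}
Silverstone, H.J., Holloway, T.T., 1970. Explicit formulas for the $N$th-order
wavefunction and energy in nondegenerate Rayleigh--Schr\"odinger perturbation
theory. Journal of Chemical Physics 52, 1472--1475.

\bibitem[Sun(1988)]{sun1988}
Sun, J.-G., 1988. A note on simple non-zero singular values. Journal of
Computational Mathematics 6, 258--266.

\end{thebibliography}

\end{document}
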